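\documentclass[english]{llncs}
\usepackage{amsmath,amssymb}

\begin{document}
\title{Lower Bounds for Reductive Cut Elimination on the NiA-schema: A Case Study}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle
\pagestyle{plain}

\begin{abstract}
The Non-injectivity Assertion schema (NiA-schema) of Cerna and Leitsch uses $\Pi_2$ cuts to prove that a function from $\mathbb{N}$ to $\{0,\dots,n\}$ repeats a value. The CERES method can turn it into a Herbrand sequent with $n+2$ instances of the hypothesis. We ask what Gentzen-style reduction can produce from the same proof, when quantified cuts are reduced until only quantifier-free cuts remain. Every reduction sequence, with arbitrary permutations of cuts, yields at least $\lfloor e\,(n+1)!\rfloor$ different instances, and their terms denote at least $2^{n+1}$ different numbers. The second bound is attained. If an uppermost cut is always reduced, then there are at least $2^{2^n/(n+1)-1}$ different instances however the other choices are made, and one such reduction gives fewer than $3^{2^n}$. For four values the factorial bound is $65$ and this reduction gives $1806$. These are the clause counts which Cerna and Leitsch report for their own refutation and for that of SPASS.
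\end{abstract}

\section{Introduction}

Gentzen's proof of the {\em Hauptsatz}~\cite{Gentzen} removes cuts by local rewriting steps, a method now called {\em reductive cut elimination}. In proof analysis its main product is a {\em Herbrand sequent}, which lists the instances of the end sequent that the proof uses. In classical logic the steps leave choices, most importantly when a cut formula is contracted in both premises, and one proof can have very many different normal forms~\cite{BH}. Computing one normal form therefore says little about the best that the method can do.

The CERES method of Baaz and Leitsch~\cite{CERES} replaces rewriting by the refutation of a {\em characteristic clause set}. It has a non-elementary speed up over the procedures of Gentzen and Tait~\cite{Methods}, shown by proofs constructed for that purpose. Woltzenlogel Paleo~\cite{WP} studied restrictions of resolution which bring CERES closer to the reductive methods.

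Cerna and Leitsch~\cite{CL} applied the schematic version of CERES to the {\em NiA-schema}, a proof of the pigeonhole principle by way of its infinitary form. Their refutation uses the clause which bounds the codomain $\lfloor e\,(n+1)!\rfloor$ times. For a codomain of size four this is $65$, and they remark that the refutation found by SPASS uses the clause $1806$ times. Cerna~\cite{Cerna} later extracted a Herbrand system from their refutation.

Less is known about reduction of this proof. Urban~\cite{Urban} computed different normal forms of the two-valued tape proof. Ratiu and Trifonov~\cite{RT} found exponential worst-case behaviour in two particular programs extracted from the infinitary pigeonhole principle. Grammars describe which terms {\em may} appear after reduction~\cite{Hetzl,AHL}; the finite bound for $\Pi_2$ cuts in~\cite{AHL} requires restrictions on contraction and on the permutation of cuts. None of these results says which terms {\em must} appear.

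In this work we ask whether a clever choice of reduction steps can extract a small Herbrand sequent from the NiA-schema. It cannot. Write $T(\chi)$ for the set of terms instantiating the hypothesis in a normal form $\chi$. We prove the following.
\begin{itemize}
\item For every reduction, $|T(\chi)|\ge\lfloor e\,(n+1)!\rfloor$ (Thm.~\ref{thm:fact}).
\item For every reduction, the terms of $T(\chi)$ denote at least $2^{n+1}$ different numbers (Thm.~\ref{thm:values}). The bound on the first repetition of $f$ that one reads off is thus at least $2^{n+1}-1$, whereas the true bound is $n+1$.
\item For every reduction which always works on an uppermost cut, $|T(\chi)|\ge 2^{2^n/(n+1)-1}$ (Thm.~\ref{thm:double}).
\item One reduction of this kind attains the bound on values, and gives $|T(\chi)|=2,6,42,1806,\dots$ for $n=0,1,2,3,\dots$ (Thm.~\ref{thm:sylvester}).
\end{itemize}
Throughout, quantifier-free cuts are left in place, and instances are counted as reduction produces them, without a later search for redundant ones.

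The rest of the paper is organized as follows. Sec.~\ref{sec:setting} fixes the proofs and the reduction rules. In Sec.~\ref{sec:fact} \&~\ref{sec:values} we prove the two bounds for arbitrary reductions, and in Sec.~\ref{sec:upper} we treat uppermost reductions. Sec.~\ref{sec:concl} concludes. Two technical proofs are in Sec.~\ref{sec:app}.

\section{The NiA-schema and Reductive Cut Elimination}\label{sec:setting}

\subsection{The proofs $\varphi_n$}

We use \textbf{LK} with multiplicative cut and explicit contraction. Proofs are {\em regular}: eigenvariables are distinct and occur only above their inferences. We call $0,\dots,n$ {\em colours} and abbreviate
\begin{align*}
R_k(x,y)&\equiv x\le y\wedge\textstyle\bigvee_{i=0}^k f(y)=\overline{i}, & I(k)&\equiv\forall x\exists y\,R_k(x,y),\\
Q_k(x,y)&\equiv x\le y\wedge f(y)=\overline{k}, & I_s(k)&\equiv\forall x\exists y\,Q_k(x,y),\\
F_n&\equiv\forall x\textstyle\bigvee_{i=0}^n f(x)=\overline{i}, & EQ_f&\equiv\exists x\exists y\,(x<y\wedge f(x)=f(y)).
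\end{align*}
Note that $I(0)\equiv I_s(0)$. The NiA-schema consists of three kinds of cut-free components. We give a quantifier-free {\em leaf} for each, followed by the inferences below it with their terms or eigenvariables. The quantifier inferences are elided in~\cite{CL}; in filling them in we take $0$ as the first instance of $I_s(k)$.
\begin{itemize}
\item $A$ proves $F_n\vdash I(n)$ from $\bigvee_{i=0}^n f(\alpha)=\overline{i}\vdash R_n(\alpha,\alpha)$ by $\forall{:}l(\alpha)$, $\exists{:}r(\alpha)$, $\forall{:}r(\alpha)$.
\item $S_k$, for $1\le k\le n$, proves $I(k)\vdash I(k-1),I_s(k)$ from
\[R_k(\max(\alpha,\beta),\gamma)\vdash R_{k-1}(\alpha,\gamma),\ Q_k(\beta,\gamma)\]
by $\exists{:}r(\gamma)$ twice, $\exists{:}l(\gamma)$, $\forall{:}l(\max(\alpha,\beta))$, $\forall{:}r(\alpha)$, $\forall{:}r(\beta)$.
\item $E_k$, for $0\le k\le n$, proves $I_s(k)\vdash EQ_f$ from
\[Q_k(0,\eta),\ Q_k(s(\eta),\zeta)\vdash\eta<\zeta\wedge f(\eta)=f(\zeta)\]
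by $\exists{:}r(\zeta)$, $\exists{:}r(\eta)$, $\exists{:}l(\zeta)$, $\forall{:}l(s(\eta))$, $\exists{:}l(\eta)$, $\forall{:}l(0)$, $c{:}l$.
\end{itemize}
Let $\psi_0=E_0$, and let $\psi_k$ be $cut(cut(S_k,\psi_{k-1}),E_k)$ followed by a contraction of $EQ_f$. The $n$-th instance of the schema is the proof $\varphi_n=cut(A,\psi_n)$ of $F_n\vdash EQ_f$. The leaves follow propositionally from the axioms of~\cite{CL}. No step below touches their derivations, so we treat them as initial sequents. There are then no weakenings.

\subsection{Reduction steps}

\begin{definition}
The following steps apply to any cut whose formula contains a quantifier.
\begin{description}
\item[Permutation.] If the cut formula is not the main formula of the last inference of a premise, move the cut above that inference. The inference may itself be a cut.
\item[Contraction.] If one premise ends in a contraction of the cut formula, replace the cut by two cuts, in either order, against two copies of the other premise. Rename eigenvariables and contract the duplicated side formulae.
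\item[Quantifier.] If both premises end by introducing the cut formula, delete the two quantifier inferences, substitute the term for the eigenvariable, and cut on the instance.
\end{description}
A {\em normal form} is a reduct without quantified cuts. A reduction is {\em uppermost} if each step acts on a cut with no quantified cut above it.
\end{definition}

A normal form $\chi$ of $\varphi_n$ has no strong quantifier inferences, and hence no free variables. We write $T(\chi)$ for the set of terms with which it instantiates $F_n$. The {\em value} of a term is the number it denotes when $0$, $s$ and $\max$ have their usual meaning.

For comparison, the characteristic clause set $C(n)$ of~\cite{CL} consists of
\begin{gather*}
\vdash\alpha\le\alpha,\qquad \max(\alpha,\beta)\le\gamma\vdash\alpha\le\gamma,\qquad \max(\alpha,\beta)\le\gamma\vdash\beta\le\gamma,\\
f(\beta)=\overline{i},\ f(\alpha)=\overline{i},\ s(\beta)\le\alpha\vdash\qquad(0\le i\le n),
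\end{gather*}
and the clause (C5) $\vdash f(\alpha)=\overline{0},\dots,f(\alpha)=\overline{n}$. Put $t_0=0$ and $t_{j+1}=\max(t_j,s(t_j))$. The first three clauses give $s(t_i)\le t_j$ for $i<j$. By the finite pigeonhole principle, the instances of (C5) at $t_0,\dots,t_{n+1}$ suffice for a refutation. So CERES can produce a Herbrand sequent with $n+2$ instances of $F_n$, of values $0,\dots,n+1$.

\section{Normal Forms and the Factorial Bound}\label{sec:fact}

Every leaf of a reduct of $\varphi_n$ is an instance of the leaf of $A$, of some $S_k$ or of some $E_k$. This component is its {\em type}. Its formulae $R_k(b,t)$ and $Q_k(b,t)$ are its {\em literals}. Each literal is an ancestor of exactly one cut $c$, and is called a {\em $c$-literal}. Each cut has literals in both premises.

The cuts of $\varphi_n$ join the types into a tree: the path $A,S_n,\dots,S_1,E_0$, with $E_k$ attached to $S_k$ for $k\ge1$. Every cut of a reduct descends from an edge of this tree and joins literals of the two corresponding types.

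\begin{definition}
A leaf of type $A$ or $S_k$ is one {\em cell}. A leaf of type $E_k$ consists of two cells: the {\em first} holds $Q_k(0,t)$ and the {\em second} holds $Q_k(s(t),t')$. The common second argument of the literals of a cell is its {\em term}.
\end{definition}

\begin{definition}
The {\em slices} of a leaf are its single cells. Unary inferences do not change the slices. The slices of a proof ending in a cut $c$ are the slices of the premises which have no $c$-literal, and the unions of two slices, one from each premise, which both have a $c$-literal.
\end{definition}

The name is borrowed from linear logic~\cite{Girard}. By induction, every cell lies in a slice. Also, the cells of a slice of a subproof have distinct types which form a subtree, and the literals of the slice belonging to lower cuts correspond one-to-one to the edges leaving that subtree. So such a slice has at most one literal of each lower cut, and a slice of the whole proof has one cell of each type.

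Write $\langle b_0\rangle=b_0$ and $\langle b_0,\dots,b_k\rangle=\max(\langle b_0,\dots,b_{k-1}\rangle,b_k)$.

\begin{definition}
A {\em record} is a term $\langle b_0,\dots,b_n\rangle$ in which each $b_i$ is either $0$ or $s(t)$ for a record $t$ whose $i$-th component is $0$. In the second case $t$ is its {\em $i$-parent}. Let $T$ be a set of records closed under parents. A {\em colouring} of $T$ is a map $g:T\to\{0,\dots,n\}$ such that no record of colour $i$ has an $i$-parent of colour $i$.
\end{definition}

\begin{lemma}\label{lem:normal}
Let $\chi$ be a normal form of $\varphi_n$.
\begin{enumerate}
\item All cells of a slice have the same term, and $T(\chi)$ is the set of terms of cells.
\item $T(\chi)$ is a set of records closed under parents. In a leaf of type $E_k$, the term of the first cell is the $k$-parent of the term of the second.
\item $T(\chi)$ has no colouring.
\end{enumerate}
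\end{lemma}
\begin{proof}
All cuts are quantifier-free, so all literals of a cut are the same formula. The cells of a slice thus share their term $t$, and in a slice of the whole proof the cell of type $A$ instantiates $F_n$ with $t$. Following the first arguments of the literals from $A$ to the $E_k$ gives $t=\langle b_0,\dots,b_n\rangle$, where $Q_k(b_k,t)$ is the literal of the cell of type $E_k$. This proves 1, and 2 follows by induction on the size of $t$.

Suppose that $g$ is a colouring. Treat the formulae in the leaves as propositional variables. Make $R_k(b,t)$ true iff $g(t)\le k$, and $Q_k(b,t)$ true iff $g(t)=k$. Make the instances of $F_n$ true and those of $EQ_f$ false. By 2, every leaf is true. The Herbrand sequent is false, but it follows from the leaves by cuts and contractions, a contradiction. \qed
\end{proof}

Part 3 uses the fact that reduction never relates formulae which are not linked by a cut; compare~\cite{WP}. Our colourings are cooperative colourings of star forests, for which Bradshaw~\cite{Bradshaw} determined the asymptotic threshold in terms of the maximum degree. The subterm order allows an exact count.

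\begin{lemma}\label{lem:count}
The least size of a set of records which is closed under parents and has no colouring is $\sum_{j=0}^{n+1}(n+1)!/j!=\lfloor e\,(n+1)!\rfloor$.
\end{lemma}
\begin{proof}
The sum counts the sequences of colours without repetition. For such a sequence $\sigma$, let $t_\sigma$ have the $i$-parent $t_\tau$ if $\tau i$ is a prefix of $\sigma$, and no $i$-parent if $i$ is not in $\sigma$. Given a colouring $g$ of these records, start with the empty sequence and repeatedly extend $\sigma$ by $g(t_\sigma)$. No colour could ever repeat, which is impossible.

Conversely, let $T$ have no colouring, and fix an ordering $\pi_1,\dots,\pi_{n+1}$ of the colours. Colour $T$ by recursion on size. A record is {\em live} if, for each $i$, its $i$-parent has colour $i$ whenever it exists. A record which is not live receives a colour $i$ witnessing this. A live record receives the first colour $\pi_m$ for which it has no parent, and has {\em rank} $m$. If there is no such colour it stays uncoloured and has rank $n+2$. This last case must occur, since otherwise we would have a colouring.

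The $\pi_m$-parent of a live record has colour $\pi_m$ and no $\pi_m$-parent, so it is live of rank $m$. For $0\le j\le n+1$, let $t$ be a smallest live record of rank greater than $j$. Its parents have rank at most $j$, so it has parents for exactly the colours $\pi_1,\dots,\pi_j$. For each of these colours $i$, let $d_i$ be the least size of an $i$-parent of $t$ or of an iterated parent of $t$. A live record of rank $m+1$ has a $\pi_m$-parent, hence $d_{\pi_1}<\dots<d_{\pi_j}$. The $d_i$ depend on $t$ alone, so $t$ determines the sequence $\pi_1\cdots\pi_j$. Every sequence without repetition arises from some ordering and some $j$. \qed
\end{proof}

\begin{theorem}\label{thm:fact}
Every normal form $\chi$ of $\varphi_n$ has $|T(\chi)|\ge\lfloor e\,(n+1)!\rfloor$.
\end{theorem}
\begin{proof}
By Lem.~\ref{lem:normal} \&~\ref{lem:count}. \qed
\end{proof}

The bound equals the number of uses of (C5) in the refutation of~\cite{CL}. The records $t_\sigma$ have values at most $n+1$. We show next that, for $n\ge1$, no reduction stays within this range.

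\section{Values of the Herbrand Terms}\label{sec:values}

The proof $\varphi_n$ has $2^{n+1}$ slices. We follow them through the reduction inside a set of cells which will end up linearly ordered, although the order is not known in advance.

\begin{definition}
A {\em web} of a leaf is a nonempty set of its cells. Its first cell is {\em initial} and its last cell is {\em final}; a single cell is both. Unary inferences change nothing. A web of a proof ending in a cut $c$ is one of the following.
\begin{enumerate}
\item A web of one premise which has no $c$-literal. It keeps its initial and final cells.
\item The union of webs of the two premises which both have $c$-literals. A cell is initial (final) if it is initial (final) in its own part and the other part has an initial (final) cell with a $c$-literal.
\end{enumerate}
A web {\em starts at} ({\em ends at}) a set $Z$ of literals if some initial (final) cell has a literal in $Z$. A {\em chain} is a web with an initial and a final cell. Its {\em length} is the number of slices contained in it.
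\end{definition}

We also write $c$ for the set of $c$-literals, and call a slice with a literal in $Z$ a {\em $Z$-slice}. Every cell of a web lies in a slice contained in the web. The parts of a chain are chains. In case 2, at least one part of a chain starts at $c$ and at least one ends at $c$.

\begin{lemma}\label{lem:sound}
In any subproof of a normal form of $\varphi_n$, the slices contained in a chain have terms of pairwise different values. Initial cells have the least of these values and final cells the greatest.
\end{lemma}
\begin{proof}
For a leaf this follows from Lem.~\ref{lem:normal}, since a record has a greater value than its parents. Consider case 2 of the definition. All $c$-slices have the same value $h$. By induction each part contains exactly one $c$-slice and no other slice of value $h$, and these two slices merge into one. A part which starts at $c$ has no value below $h$, and a part which ends at $c$ has none above $h$. So the values below $h$ all come from one part, and so do those above $h$. A final cell is greatest in its own part while the other part ends at $c$, so it is greatest in the union. Initial cells are symmetric. \qed
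\end{proof}

\begin{lemma}\label{lem:split}
Let $W$ be a chain of a subproof of a reduct of $\varphi_n$, and let $Z$ be a set of literals of cuts below this subproof. Suppose that $W$ has a literal in $Z$ and that no slice in $W$ has two. Then there are chains $W^-,W^+\subseteq W$ such that
\begin{enumerate}
\item every slice in $W$ lies in at least one of them, and every $Z$-slice in $W$ lies in both;
\item $W^-$ ends at $Z$, and every initial cell of $W$ is an initial cell of $W^-$;
\item $W^+$ starts at $Z$, and every final cell of $W$ is a final cell of $W^+$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Sec.~\ref{app:split}.
\end{proof}

\begin{lemma}\label{lem:step}
If a reduct of $\varphi_n$ has a chain of length $m$, then after any reduction step there is a chain of length at least $m$.
\end{lemma}
\begin{proof}
Quantifier steps and permutations above unary inferences do not affect slices or webs. The other steps involve three proofs in a row, the middle one joined to each neighbour by a cut. Unfolding the definitions shows that slices and webs do not depend on which of the two cuts is the lower. In both cases:
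\begin{quote}
$(\star)$ A cell is initial (final) iff it is so in its own part, and every other nonempty part starts (ends) at its cut in the direction of that cell.
\end{quote}
This settles the permutation of two cuts.

A contraction step replaces a cut $c$ between $D$ and $P$ by cuts $c_1,c_2$ between $D$ and copies $P^1,P^2$. Let $W=W_D\cup W_P$ be the part of the chain in this subproof; we may assume it is nonempty. It suffices to find a web $W'$, made of copies of cells of $W$, in which every slice, initial cell and final cell of $W$ has a copy of the same kind. For then $W$ and $W'$ have literals of the same lower cuts, and these properties pass down through each lower cut.

If $W_D$ does not have literals of both $c_1$ and $c_2$, put $W_P$ into the copy whose cut is used, or into $P^1$ if neither is. Otherwise choose $k,l\in\{1,2\}$ such that $W_D$ starts at $c_k$ if it starts at $c$, and ends at $c_l$ if it ends at $c$. Apply Lem.~\ref{lem:split} with $Z=c$.
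\begin{itemize}
\item If $k\ne l$, put $W_P^-$ into $P^k$ and $W_P^+$ into $P^l$.
\item If $k=l$, put $W_P$ into $P^k$ and $(W_P^-)^+$ into the other copy.
\end{itemize}
Let $W'$ be the union of these two chains with $W_D$. Both contain all $c$-slices of $W_P$, and together they contain all its slices. So every slice in $W$ has a copy in $W'$.

The chain in $P^k$ keeps the initial cells of $W_P$, and the other chain starts at its cut. If an initial cell of $W$ lies in $P$, then $W_D$ starts at $c_k$, and the copy of the cell in $P^k$ is initial by $(\star)$. If it lies in $D$, then $W_P$ starts at $c$. Both chains then start at their cuts, and the cell stays initial. Final cells are symmetric, with $l$ in place of $k$. \qed
\end{proof}

\begin{theorem}\label{thm:values}
For every normal form $\chi$ of $\varphi_n$, the terms in $T(\chi)$ take at least $2^{n+1}$ different values.
\end{theorem}
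\begin{proof}
The set of all cells of $\varphi_n$ is a web. By induction over subproofs, every cell other than the second cell of an $E_k$ is initial, and every cell other than the first cell of an $E_k$ is final. So this web is a chain, of length $2^{n+1}$. Apply Lem.~\ref{lem:step} along the reduction, and then Lem.~\ref{lem:sound} \&~\ref{lem:normal}. \qed
\end{proof}

\section{Growth Rate under Uppermost Reduction}\label{sec:upper}

\subsection{Calls and episodes}

An uppermost reduction of $\varphi_n$ passes through normal forms $\chi_0=E_0,\chi_1,\dots,\chi_n$ of $\psi_0,\dots,\psi_n$. At {\em stage} $k$ it eliminates the cut of $S_k$ with $\chi_{k-1}$ and then the cut with $E_k$. The cut with $A$ comes last. Steps in disjoint subproofs commute. We may thus assume that, once a cut is touched, the subproof ending in it is normalized before anything else.

\begin{definition}
In a proof with $I(k)$ in the antecedent of its end sequent, a {\em call} is the eigenvariable $\gamma$ of an $\exists{:}l$ on an ancestor of this $I(k)$. If its auxiliary formula is $R_k(t,\gamma)$, then $t$ is the {\em question} of $\gamma$.
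\end{definition}

The questions will have the form $\langle b_0,\dots,b_k\rangle$, where for $i<k$ the component $b_i$ is $0$ or $s(\delta)$ for a call $\delta$, the {\em $i$-parent}. The call $\gamma$ is {\em closed} if $b_k$ has this form too. It is {\em open} if $b_k$ is the eigenvariable of a $\forall{:}r$ introducing $I_s(k)$, and an ancestor of that occurrence of $I_s(k)$ is introduced by $\exists{:}r(\gamma)$. The calls of $\chi_0$ are $\eta$ and $\zeta$, with questions $0$ and $s(\eta)$.

\begin{lemma}\label{lem:linear}
An uppermost normalization of $cut(S_k,\chi_{k-1})$ induces a map $\gamma\mapsto\hat\gamma$ from the calls of $\chi_{k-1}$ onto the calls of the result. If $\gamma$ has question $t$, then $\hat\gamma$ is open with a question $\max(\hat t,\beta)$, where $\hat t$ is $t$ with each call $\delta$ replaced by $\hat\delta$. Likewise, an uppermost normalization $\chi$ of $cut(A,\chi_n)$ maps the calls onto $T(\chi)$, with $\hat\gamma=\hat t$.
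\end{lemma}
\begin{proof}
The left premise of each quantified cut is always an instance of a subproof of $S_k$. It has no contractions, so only left premises are copied. The $\exists{:}l$ of $\gamma$ is therefore removed exactly once, by a quantifier step against an $\exists{:}r$ of a copy of $S_k$. Let $\hat\gamma$ be the witness of this $\exists{:}r$. In that copy $\alpha$ has been replaced by the current question of $\gamma$. The $\exists{:}l$ of $\hat\gamma$ is by then below the cut and is not copied again. The other $\exists{:}r$ of $S_k$ makes $\hat\gamma$ open. The map is onto because every $\exists{:}r$ on a cut ancestor is eventually removed. The argument for $A$ is the same. \qed
\end{proof}

Call a cut {\em waiting} if its right premise is a copy of $E_k$. A step in its left premise produces waiting cuts and does not affect calls. The only other step reduces the contraction of $E_k$, and we say that the cut {\em fires}. Its left premise $P$ is replaced by two copies. The copy $P^1$ is cut against the occurrence of $I_s(k)$ instantiated by $0$, and $P^2$ against the one instantiated by $s(\eta)$. These cuts and their descendants are of the {\em first} and {\em second kind} respectively. Their elimination is an {\em episode}.

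Every call after an episode is a copy of an earlier call, its {\em origin}, and its question is a copy of the question of the origin, with one exception. An eigenvariable $\beta$ belonging to the fired cut has become $0$ in copies from $P^1$, and $s(\delta)$ for some call $\delta$ in copies from $P^2$. An $\exists{:}r(\gamma)$ is copied whenever the $\exists{:}l(\gamma)$ below it is. So between episodes all calls are open or closed, and in $\chi_k$ all are closed.

\subsection{A reduction with 1806 instances}

Let $\sigma_0=2$ and $\sigma_k=\sigma_{k-1}(\sigma_{k-1}+1)$. This is Sylvester's sequence minus one. Since $\sigma_k+1\le(\sigma_{k-1}+1)^2$, we have $\sigma_n<3^{2^n}$.

\begin{theorem}\label{thm:sylvester}
Some uppermost reduction of $\varphi_n$ reaches a normal form $\chi$ with $|T(\chi)|=\sigma_n$, in which the values of the terms are exactly $0,\dots,2^{n+1}-1$.
\end{theorem}
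\begin{proof}
Unfold the calls of $\chi_k$ by replacing calls recursively by their questions, and let $B_k$ be the resulting set of terms. For $t\in B_{k-1}$, let $t[b]$ result from appending the component $b$ to $t$ and to all its iterated parents. The value of $t[b]$ is the sum of the values of $t$ and $b$.

At stage $k$, fire the cut with $E_k$ at once and place the cut of the first kind uppermost. Its right premise has no contraction, so $P^1$ is not copied. Its elimination leaves an inference $\forall{:}l(s(\gamma))$ for every call $\gamma$ of $P^1$. For the cut of the second kind, take steps in the right premise until such an inference is reached. Each copy of $P^2$ then faces a single term $s(\gamma)$ and a premise without contractions, and is not copied again. These eliminations, and those of Lem.~\ref{lem:linear}, terminate by induction on the number of contractions among the ancestors of the cut formula. We obtain
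\[B_k=\{t[0]\mid t\in B_{k-1}\}\ \cup\ \{t'[s(t[0])]\mid t,t'\in B_{k-1}\}.\]
As $B_0=\{0,s(0)\}$, induction gives $|B_k|=\sigma_k$ and the values $0,\dots,2^{k+1}-1$. By Lem.~\ref{lem:linear}, $T(\chi)=B_n$. \qed
\end{proof}

The same recursion underlies the forests without cooperative colouring of Aharoni et al.~\cite{ABCHJ}. It also appears in the SPASS refutation printed in~\cite{CL}, which has four colours and so corresponds to $n=3$. Unfolded into trees, the derivations of its clauses 2273, 2459, 2764 and 3098 use (C5) exactly $2$, $6$, $42$ and $1806$ times.

\subsection{The lower bound}

Another reduction may split the cut with $E_k$ many times before firing, so that an episode affects only some of the calls. To cover all such choices we follow a random path through the calls.

\begin{definition}
Two calls {\em clash} if, following parents of the same sequence of colours from both, one reaches two calls such that for some $i$ one has $b_i=0$ and the other has an $i$-parent. A {\em run tree} is a finite rooted tree of pairwise clashing calls. Each edge has a colour $i$ and leads from the $i$-parent of a node to that node.
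\end{definition}

The maps of Lem.~\ref{lem:linear} preserve clashes, and the last one sends clashing calls to different terms. After an episode, calls clash whenever their origins do.

Fix $0<\varepsilon<1$ and put $q=1-\varepsilon$. A {\em weighting} of a run tree consists of functions $w>0$ and $0\le u\le w$, with $w=1$ at the root, such that for every node $x$ and its successors $x'$,
\[
\text{(W1)}\quad\sum_{x'}w(x')\le w(x),\qquad\qquad\text{(W2)}\quad w(x')\le w(x)-\varepsilon u(x).
\]
By (W1), $w(x)$ is the probability that a suitable random path from the root visits $x$. The {\em potential} is $\Phi=\sum_x p(x)u(x)$, where $p(x)=1+q$ if $x$ is open and $p(x)=1$ if it is closed.

\begin{lemma}\label{lem:size}
A weighted run tree with $m$ nodes satisfies $\varepsilon\sum_x u(x)\le\log_2m+1$.
\end{lemma}
\begin{proof}
We use the standard heavy path argument. At each inner node mark a successor with a largest subtree. By (W2), the random path visits $x$ without going on to a marked successor with probability at least $\varepsilon u(x)$. Each such event ends the path or at least halves the current subtree, so it happens at most $\log_2m+1$ times. \qed
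\end{proof}

Suppose that a cut fires while we hold a run tree $\mathcal R$. Let $Y$ be the set of its open nodes whose component $b_k$ belongs to this cut. For $r\in Y$, form the tree $\mathcal R[r]$ by giving every $y\in Y$ a new successor $y^+$, along an edge of colour $k$, which is the root of a fresh copy of the subtree of $\mathcal R$ at $r$. Each node of $\mathcal R[r]$ has an origin in $\mathcal R$.

\begin{lemma}\label{lem:transport}
After the episode, the nodes of $\mathcal R[r]$ can be identified with calls so that it is a run tree. A node is open iff its origin is open and not in $Y$. If $Y$ is empty, the same holds for $\mathcal R$ itself.
\end{lemma}
\begin{proof}
See Sec.~\ref{app:transport}.
\end{proof}

\begin{lemma}\label{lem:weights}
If there is a weighted run tree of potential $\Phi$ before an episode, then there is one of potential at least $\Phi$ after it.
\end{lemma}
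\begin{proof}
By Lem.~\ref{lem:transport} we may assume $Y\ne\emptyset$. Write $x\preceq z$ if $z$ is in the subtree at $x$. Let $M$ be the set of $\preceq$-minimal elements of $Y$, and let $\Omega$ be the union of their subtrees. Let $p'$ be $1$ on $Y$ and $p$ elsewhere. Put
\[\Psi(x)=\sum_{z\succeq x}p'(z)u(z),\qquad\Psi=\sum_{x\in M}\Psi(x),\]
and choose $r\in M$ maximizing $\Psi(r)/w(r)$.

Let $\ell(x)$ be the probability that $x$ is the last element of $Y$ on the random path, and let $m(x)=\sum_{z\succeq x}\ell(z)$. Then $m\le w$, with equality on $Y$. Weight $\mathcal R[r]$ as follows.
\begin{itemize}
\item Old nodes outside $\Omega$ keep their weights.
\item On $\Omega$ put $w'=\varepsilon w+qm$. Put $u'=u$ on $Y$ and $u'=\varepsilon u$ on $\Omega\setminus Y$.
\item On the copy attached to $y$, multiply $w$ and $u$ by $q\ell(y)/w(r)$. Omit this copy if $\ell(y)=0$.
\end{itemize}
Then $u'\le w'$ everywhere, and $w'\le w$ on old nodes, with equality on $Y$. The two conditions need checking only at $x\in\Omega$. Condition (W1) follows from $m(x)=\ell(x)+\sum_{x'}m(x')$. For $x\in Y$, condition (W2) is inherited for the old successors, and $w'(x^+)=q\ell(x)\le w(x)-\varepsilon u(x)$. For $x\in\Omega\setminus Y$,
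\[w'(x')\le\varepsilon\,(w(x)-\varepsilon u(x))+q\,m(x)=w'(x)-\varepsilon u'(x).\]

Before the episode, $\Omega$ contributes $\Psi+q\sum_{y\in Y}u(y)$ to the potential. Afterwards it contributes $\varepsilon\Psi+q\sum_{y\in Y}u(y)$. Since $\sum_{y\in Y}\ell(y)=\sum_{x\in M}w(x)$, the new nodes contribute
\[q\sum_{x\in M}w(x)\,\frac{\Psi(r)}{w(r)}\ \ge\ q\Psi.\]
As $\varepsilon+q=1$, the potential does not decrease. \qed
\end{proof}

\begin{theorem}\label{thm:double}
If $\chi$ is a normal form reached from $\varphi_n$ by an uppermost reduction, then $|T(\chi)|\ge2^{2^n/(n+1)-1}$.
\end{theorem}
\begin{proof}
The case $n=0$ is trivial. Otherwise let $\varepsilon=1/(n+1)$. In $\chi_0$ take the run tree with root $\eta$ and successor $\zeta$, with $w=u=1$ at $\eta$ and $w=u=q$ at $\zeta$. Its potential is $1+q$. At each stage Lem.~\ref{lem:linear} makes all nodes open, which multiplies the potential by $1+q$. By Lem.~\ref{lem:weights} the episodes do not decrease it. So $\chi_n$ has a weighted run tree with
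\[\sum_x u(x)\ \ge\ (1+q)^{n+1}=2^{n+1}(1-\varepsilon/2)^{n+1}\ \ge\ 2^n.\]
By Lem.~\ref{lem:size} it has at least $2^{2^n/(n+1)-1}$ nodes. They clash pairwise, so they give different terms of $T(\chi)$. \qed
\end{proof}

\section{Conclusion}\label{sec:concl}

The NiA-schema separates CERES from reductive cut elimination on a proof which was not designed to do so. CERES can find $n+2$ instances of the hypothesis, with values up to $n+1$. Over all reductions, the least possible maximal value is exactly $2^{n+1}-1$. Over uppermost reductions, the least number $h_n$ of instances satisfies $\log_2\log_2h_n=n+O(\log n)$.

Two questions remain. We have not determined $h_n$ exactly, and do not claim that it equals $\sigma_n$. Also, for reductions which are not uppermost, our bound on the number of instances is only factorial. We expect it to be doubly exponential as well. A proof might combine the chains of Sec.~\ref{sec:values} with the weights of Sec.~\ref{sec:upper}.

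\section{Appendix}\label{sec:app}

\subsection{Proof of Lem.~\ref{lem:split}}\label{app:split}

We use induction on the subproof. In a leaf, let $W^-$ consist of the cells of $W$ up to the last one with a literal in $Z$, and $W^+$ of those from the first such cell onwards. If $W$ lies in one premise of the last inference, use the induction hypothesis.

So let $W=X\cup V$ be joined at a cut $c$. Split each part which has a literal in $Z$ by the induction hypothesis. Call such a part {\em good} if both resulting chains have $c$-literals.

\paragraph{Case 1: some part is good.} A part containing a slice with literals in both $c$ and $Z$ is good. At most one part contains such a slice, since otherwise a slice in $W$ would have two literals in $Z$. So we may assume that $X$ is good and that $V$ contains no such slice.

Split $V$ with respect to $Z\cup c$ instead of $Z$. Take $V^-=V$ if $V$ ends at $c$, and $V^+=V$ if $V$ starts at $c$. If $V^-$ ends at $c$, put $W^-=X^-\cup V^-$. Otherwise $V^-$ ends at $Z$ and $V$ does not end at $c$. Then $X$ ends at $c$, and we put $W^-=X\cup V^-$. In both cases $W^-$ is a web which ends at $Z$. Both parts keep their initial cells, hence so does $W^-$. Define $W^+$ symmetrically.

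We have $W^-\supseteq X^-\cup V^-$ and $W^+\supseteq X^+\cup V^+$, and every $c$-slice in $V$ lies in both $V^-$ and $V^+$. A $Z$-slice of $W$ which crosses $c$ has its literal from $Z$ in $X$. Property 1 follows.

\paragraph{Case 2: no part is good.} By the symmetry between the parts, and between initial and final cells, we may assume that $X$ has a literal in $Z$ and that $X^-$ has no $c$-literal. Then $X$ does not start at $c$. So $V$ starts at $c$, and all initial cells of $W$ lie in $X$. All $c$-slices in $X$ lie in $X^+$, and none of them is a $Z$-slice.

Put $W^+=X^+\cup V$. It starts at $Z$ and keeps the final cells of $W$. It contains all $Z$-slices in $W$, and every slice in $W$ which is not contained in $X^-$.

If $V$ has no literal in $Z$, put $W^-=X^-$. Otherwise $V^-$ has a $c$-literal, because $V$ starts at $c$. Since $V$ is not good, $V^+$ has none. Hence $V$ does not end at $c$, so $X$ does, and we put $W^-=X\cup V^-$. In both cases $W^-$ ends at $Z$, keeps the initial cells of $W$, and contains $X^-$ and all $Z$-slices in $W$. \qed

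\subsection{Proof of Lem.~\ref{lem:transport}}\label{app:transport}

Identify a call with its $\exists{:}l$ inference. Immediately after the firing, send the old nodes which lay in $P$ to $P^1$, leave the other old nodes in place, and send the new nodes to $P^2$. This is possible because a call occurs only above its inference, so the subtree at $r$ lay in $P$. All edges except those from $y$ to $y^+$ now lead from a parent of the right colour. Subdivide each remaining edge as
\[\exists{:}l(y)\to\exists{:}r(y)\Rightarrow\exists{:}l(\eta)\to\forall{:}l(s(\eta))\Rightarrow\forall{:}r(\beta)\to\exists{:}l(y^+),\]
where $\beta$ is the last component of the question of $r$ in $P^2$.

An arrow $\to$ is a {\em use}: the eigenvariable of its tail occurs in the term of its head or, if the head is a call, in the component given by the colour of the edge. The undivided edges are also uses. An arrow $\Rightarrow$ is a {\em crossing}: its ends act on ancestors of the two occurrences of a cut formula. Cuts of the first kind are crossed at their existential quantifier, and those of the second kind at their universal quantifier. We thus have a tree mapped to inferences, not necessarily injectively, such that
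\begin{quote}
$(\dagger)$ all crossings of one cut have their heads at the same inference.
\end{quote}
We maintain such a map throughout the episode.

A permutation step changes nothing. A quantifier step removes the only two inferences of its cut for that quantifier. If one of them is in the image, they are the ends of all crossings of this cut. The substitution then turns each sequence of use, crossing and use through them into a single use.

Let a contraction step at a cut $c$ copy the premise $K$. We send each connected component of the part of the tree mapped into $K$ to one of the two copies. Edges inside a component hold in either copy. No use leads out of $K$, and a use leading into $K$ holds for both copies. So does a crossing of a lower cut, because the side formulae are contracted. By $(\dagger)$, the crossings of $c$ all have the same direction.
\begin{itemize}
\item If they lead out of $K$, their common head belongs to one of the two new cuts. Send all components to the copy at that cut. If there are no crossings of $c$, send all components to the first copy.
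\item If they lead into $K$, note that a component has at most one entering edge. If this edge crosses $c$, send the component to the copy at the cut to which its tail belongs. Send all other components to the first copy.
\end{itemize}
All edges are preserved. So is $(\dagger)$, since the components entered through a lower cut all go to the same copy.

At the end of the episode no crossing remains. Every node is mapped to a copy of its origin, and $y$ is the $k$-parent of $y^+$. The old nodes in $Y$ come from $P^1$, so they have $b_k=0$. The claim on open nodes follows from the description of episodes.

It remains to show that different nodes clash, which also makes the map injective. This is clear if their origins differ. If they have the same origin, then one of them is new, so the origin lies in the subtree at $r$. Follow the colours of the tree path back to $r$. We reach two different nodes with origin $r$. If one is the old node $r$, it has $b_k=0$ and the other has a $k$-parent. Otherwise they are $y_1^+$ and $y_2^+$ with $y_1\ne y_2$, and their $k$-parents $y_1$ and $y_2$ clash. \qed

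\end{document}
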